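# Einstein from Noise: The Fourier Gain for Correlated Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ pure noise observations of length $d$ are aligned to a template and averaged, the result resembles the template. Balanov, Huleihel and Bendory showed that, as $M\to\infty$ and then $d\to\infty$, each Fourier coefficient of the template is reproduced with gain $\sqrt{2\log d}$. Their theorem needs the template's autocorrelation to be $o(1/\log d)$ at every nonzero lag.

We determine the gain for correlated templates and remove the order of limits. For a non-increasing power spectrum that stays above $d^{-1-o(1)}$, the gain at frequency $d^t$ is asymptotic to $\sqrt{2\log d/\bar F'(t)}$. Here $\bar F$ is the least concave majorant of the cumulative spectrum on a logarithmic frequency axis. This gives a necessary and sufficient condition for recovering such a template. For spectra of order $|k|^{-\alpha}$ with $1<\alpha<5$, the output has a power spectrum of order $1/|k|$, regardless of $\alpha$. We also prove the original theorem under a weaker assumption, uniformly in the frequency and in $M$.

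## 1. Introduction

The *Einstein from Noise* (EfN) experiment is a standard warning about template matching in cryo-electron microscopy [5]. Noise images are shifted to agree as well as possible with a reference, and their average then displays the reference.

The analysis of Balanov, Huleihel and Bendory [1] explains the effect through the Fourier phases, which converge to those of the template. The limit is therefore a filtered copy of the template. The gain of this filter controls both the appearance of the artifact and the number of observations needed to see it. The high-dimensional theorem of [1] finds the gain when all shifts of the template are nearly orthogonal. This excludes any template whose neighbouring entries remain correlated as $d$ grows. Regimes in which $M$ and $d$ grow together are left open there.

**Main results.** Theorem 4.1 expresses the phase error and the correlation with the template through the gain, with error bounds valid for all $M$ and $d$. Theorem 4.3 obtains the gain $\sqrt{2\log d}$, uniformly in the frequency, under a condition that allows strong short-range correlation. It also locates the emergence of the template at $M\asymp d/\log d$.

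The central result is Theorem 4.4, which allows long-range correlation. The gain is then no longer constant, and we give an explicit formula for it. Theorem 5.1 treats faster spectral decay, where the output has a universal $1/|k|$ spectrum.

**Organization.** Section 2 sets up the model and Section 3 reviews earlier work. Sections 4 and 5 state the results, and Section 6 discusses them. The proofs are in the appendices.

## 2. Problem Formulation and Notation

**Notations.** Shifts and frequencies belong to $\mathbb Z_d$, with $d\ge3$, and $|r|$ is the circular distance from $r$ to $0$. We put
$$N=\lfloor d/2\rfloor,\qquad a=\sqrt{2\log d},\qquad \chi_k(r)=\cos(2\pi kr/d).$$
The positive constants $c,C$ may change from line to line. They are absolute, except in Section 5 and Appendix E.

**Problem formulation.** Let $x\in\mathbb R^d$ be the template and let $[\mathcal T_rx]_s=x_{s-r}$. Given independent $n_1,\dots,n_M\sim\mathcal N(0,I_d)$, the EfN estimator is
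$$\hat x=\frac1M\sum_{i=1}^M\mathcal T_{-\hat R_i}n_i,\qquad \hat R_i=\arg\max_r\,\langle n_i,\mathcal T_rx\rangle .$$
A noise level $\sigma$ would only multiply $\hat x$ by $\sigma$. The mean $\mu=\mathbb E\hat x$ does not depend on $M$, and $\hat x\to\mu$ almost surely as $M\to\infty$. We write
$$W=\langle\mu,x\rangle,\qquad \mathrm{CC}=\langle\hat x,x\rangle/\|\hat x\|.$$

**Fourier space notation.** Let $\mathsf X$ and $\hat{\mathsf X}$ be the unitary discrete Fourier transforms (DFTs) of $x$ and $\hat x$. The power spectrum and the autocorrelation are
$$p_k=|\mathsf X[k]|^2,\qquad \rho(r)=\langle x,\mathcal T_rx\rangle=\sum_kp_k\chi_k(r).$$
The DFT of $\mu$ is $\lambda_k\mathsf X[k]$, where $\lambda_0=0$ and $\lambda_k>0$ for $k\neq0$ (see [1] or Lemma A.1). We call $\lambda_k$ the *gain*. The limiting Fourier magnitude is $m_k=\lambda_k|\mathsf X[k]|$.

The phase error $\Delta\phi_k\in[0,\pi]$ is the angle between $\hat{\mathsf X}[k]$ and $\mathsf X[k]$. Its asymptotic constant is $C_k=\lim_{M\to\infty}M\,\mathbb E(\Delta\phi_k)^2$.

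**Assumptions.** Throughout, $\|x\|=1$, $\mathsf X[0]=0$, and $\mathsf X[k]\ne0$ for $k\ne0$. Asymptotic statements concern a sequence of templates with $d\to\infty$.

## 3. Background

**Previous work.** The high-dimensional theorem [1, Theorem 4.3] assumes
$$\max_{r\ne0}|\rho(r)|\log d\to0\qquad\text{and}\qquad\max_kp_k\log d\to0.\tag{3.1}$$
Its conclusion is
$$\lambda_k\sim\sqrt{2\log d},\qquad C_k\sim\frac1{4p_k\log d}.\tag{3.2}$$
The autocorrelation in [1] is printed with an extra factor $d^{-1/2}$, which would make the first condition automatic. The proof there uses (3.1), and the example after Theorem 4.4 shows that the second condition alone is not enough.

Shahverdi, Ström and Andén [3] also prove that the phases are preserved, and they compute the limit for an impulse template. Other work treats the selection of highly correlated noise samples [6] and soft assignment by expectation-maximization [2]. Yin and Ling [4] bound the spectral distortion and the finite-sample error in an orthogonal Procrustes model. To our knowledge, the asymptotic gain for cyclic shifts has not been determined outside (3.1).

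**Origin of the methods.** Concave majorants give the *value* of the maximum in Derrida's generalized random energy models [7] and in scale-inhomogeneous free fields [8]. Our comparison with a tree comes from that literature. The gain is a derivative of the expected maximum with respect to a single spectral coefficient, so it needs further arguments. Theorem 5.1 is related to the shape of fractional Brownian motion near its maximum, studied in [9].

Facet weights like those in Lemma A.1 are familiar from Gaussian partition problems [10]. The coupling in Appendix B is close to stability arguments for Caffarelli's theorem [11]. Appendix C uses Berman's normal comparison method [16]. The slow dilation in Appendix D is in the spirit of Mermin and Wagner [12].

## 4. Main Results

### 4.1 Finite-dimensional signal

We first reduce the finite-sample problem to the gain. For $\zeta\sim\mathcal{CN}(0,1)$ and $s\ge0$, let
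$$\mathcal G(s)=\mathbb E|\arg(s+\zeta)|^2 .$$
Then $\mathcal G(0)=\pi^2/3$, and $\mathcal G(s)\sim1/(2s^2)$ as $s\to\infty$.

**Theorem 4.1 (All sample sizes).** For every template, $\|\mu\|\le a$. For all $M\ge1$, the following hold.

1. For $k\ne0$,
$$\mathbb E\left|\frac{\hat{\mathsf X}[k]}{\lambda_k\mathsf X[k]}-1\right|^2=\frac{1-m_k^2}{Mm_k^2}.$$
2. For $0<|k|<d/2$,
$$\left|\frac{\mathbb E(\Delta\phi_k)^2}{\mathcal G(\sqrt M\,m_k)}-1\right|\le C\sqrt{m_k},\qquad \frac1{2m_k^2}-1\le C_k\le\frac1{2m_k^2}.$$
3. The correlation satisfies
$$\mathbb E\left|\mathrm{CC}-\frac{W}{\sqrt{\|\mu\|^2+d/M}}\right|\le C\sqrt{\frac{\log d}d}.$$

### 4.2 High-dimensional regime: short-range correlation

**Assumption 4.2.** As $d\to\infty$,
$$\eta_d:=\frac1d\sum_{r\ne0}\left|d^{\,2\rho(r)/(1+\rho(r))}-1\right|\to0 .$$

This follows from (3.1). More generally, suppose that $\rho(r)\le1-\delta$ for all $r\ne0$ and a fixed $\delta\in(0,1)$, and that $\rho$ is uniformly $o(1/\log d)$ outside $d^{o(1)}$ lags. Each exceptional lag contributes at most $d^{-\delta/2}$ to $\eta_d$, so the assumption holds. In particular, it covers the exponentially decaying templates simulated in [1, Figure 4], which violate (3.1).

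**Theorem 4.3 (Uniform gain).** Under Assumption 4.2,
$$\max_{k\ne0}\left|\frac{\lambda_k}{\sqrt{2\log d}}-1\right|\to0 .$$
Moreover, uniformly in $M\ge1$ and $0<|k|<d/2$,
$$\mathbb E(\Delta\phi_k)^2=(1+o(1))\,\mathcal G\big(\sqrt{2Mp_k\log d}\big),\qquad \mathrm{CC}=\Big(1+\frac d{2M\log d}\Big)^{-1/2}+o_{\mathbb P}(1).$$

Letting $M\to\infty$ first recovers (3.2). If $M/d$ converges to a positive constant, the correlation tends to one.

### 4.3 High-dimensional regime: long-range correlation

Suppose that $p_1\ge p_2\ge\dots\ge p_N$. For $1\le K\le N+1$, put
$$t_K=\frac{\log K}{\log d},\qquad P(K)=\sum_{|k|<K}p_k .$$
Let $\bar F_d$ be the least concave majorant of the points $(t_K,P(K))$, extended by the value $1$ on $[t_{N+1},1]$. Let $f_k$ be its slope on $[t_{|k|},t_{|k|+1}]$. Define
$$h_k=\sqrt{\frac{2\log d}{f_k}},\qquad\Omega=\log\frac{h_N}{h_1}.$$

**Theorem 4.4 (Concave majorant formula).** Let $p_1\ge\dots\ge p_N$.

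1. For every $d$,
$$\sum_{k\neq0}p_k(\lambda_k-h_k)^2\le C(1+\Omega)^{1/3}(\log d)^{2/3},\qquad\sum_{k\ne0}p_kh_k^2=2\log(N+1).$$
If $p_N\ge d^{-1-o(1)}$, then $\Omega=o(\log d)$. In that case $\mu$ equals the template filtered by $h$, up to a relative error $o(1)$ in norm.

2. Assume that $p_N\ge d^{-1-o(1)}$. Assume also that $\sum_{|k|<d^t}p_k\to F(t)$ at every continuity point $t\in(0,1)$ of a non-decreasing function $F$. Set $F(1)=1$, and let $\bar F$ be the least concave majorant of $F$ on $(0,1]$. If $k=d^{t+o(1)}$, where $t\in(0,1)$ is a point of differentiability of $\bar F$, then
$$\frac{2\log d}{\lambda_k^2}\to\bar F'(t),\qquad 4p_kC_k\log d\to\bar F'(t).\tag{4.1}$$

3. Under the assumptions of part 2, uniformly in $M\geq1$,
$$\mathrm{CC}=\Big(1+\frac d{2M\log d}\Big)^{-1/2}\int_0^1\sqrt{\bar F'(t)}\,dt+o_{\mathbb P}(1).$$
Furthermore, $\|\mu/\sqrt{2\log d}-x\|\to0$ if and only if $F(t)\le t$ for all $t\in(0,1)$.

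By Helly's theorem, $F$ always exists along a subsequence. Formula (3.2) is the case $\bar F'\equiv1$ of (4.1).

**Example.** Spread half of the energy evenly over $1\le|k|\le d^{1/4}$, and the other half over all nonzero frequencies. Then $\bar F$ has slope $2$ on $(0,1/4)$ and slope $2/3$ on $(1/4,1)$. The corresponding gains are $\sqrt{\log d}$ and $\sqrt{3\log d}$. With unlimited data, the correlation tends to $(\sqrt2+\sqrt6)/4<1$.

## 5. Extension to rapidly decaying spectra

Power laws steeper than $1/|k|$ violate $p_N\ge d^{-1-o(1)}$. For them we determine the gain at every frequency, up to constant factors.

**Theorem 5.1 (Universal output spectrum).** Let $1<\alpha_1\le\alpha_2<5$ and $A_0\ge1$. Suppose that
$$A_0^{-1}(k/l)^{\alpha_2}\le p_l/p_k\le A_0(k/l)^{\alpha_1}\qquad\text{for }1\le k\le l\le N .$$
Then, with constants depending only on $\alpha_1,\alpha_2,A_0$,
$$\frac c{|k|}\le m_k^2\le\frac C{|k|}\qquad\text{for all }d\text{ and all }k\ne0 .$$

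By Theorem 4.1, it follows that $\mathbb E(\Delta\phi_k)^2\asymp\min(1,k/M)$ for $C\le k<d/2$. Also $W\asymp1$ and $\|\mu\|^2\asymp\log d$. The correlation between $\mu$ and $x$ is thus of order $(\log d)^{-1/2}$, although all their phases agree.

The exponent $5$ cannot be increased. Equation (A.4) below gives $\lambda_k\le k^2\lambda_1$, and $m_1\le1$ by Theorem 4.1. Hence $p_k\propto|k|^{-\alpha}$ implies $m_k^2\le|k|^{4-\alpha}$.

## 6. Discussion and outlook

**Implications.** In [1], smooth templates are suggested as a way of reducing model bias. Theorem 5.1 shows a limit of this remedy. Throughout the range $1<\alpha<5$, steepening the template's spectrum leaves the order of the artifact unchanged at every frequency. The artifact's energy also remains of order $\log d$, the largest order possible.

**Future work.** Our results concern one-dimensional signals and white Gaussian noise. The pointwise formula (4.1) does not cover corners of $\bar F$ or the endpoints $t=0,1$. Theorem 5.1 does not identify the asymptotic constant or treat $\alpha=5$.

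# Appendix

**Appendix organization.** Appendix A collects the cited results and proves two lemmas valid for every template. Appendices B, C, D and E prove Theorems 4.1, 4.3, 4.4 and 5.1, respectively.

## A. Preliminaries

### A.1 Cited results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**(G1) Sudakov–Fernique inequality and its error bound [13].** Let $U,V\in\mathbb R^m$ be Gaussian vectors with equal means. Put $\gamma_{rs}=\mathbb E(V_r-V_s)^2-\mathbb E(U_r-U_s)^2$. If all $\gamma_{rs}\ge0$, then $\mathbb E\max U\le\mathbb E\max V$. In general,
$$|\mathbb E\max U-\mathbb E\max V|\le\sqrt{\max_{r,s}|\gamma_{rs}|\log m}.$$

**(G2) Log-concavity [14].** For a Gaussian vector $U$, the function $t\mapsto\mathbb P(U_r\ge t_r\text{ for all }r)$ is log-concave.

**(G3) Contraction theorem [15].** The standard Gaussian law conditioned on a convex set of positive measure is the image of the standard Gaussian law under a 1-Lipschitz gradient of a convex function.

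**(G4) Normal comparison [16, proof of Theorem 4.2.1].** Let $U$ be centred Gaussian with unit variances and correlations $\rho_{rs}\in(-1,1)$. Let $\varphi_t$ be the standard bivariate normal density with correlation $t$. Then
$$\Big|\mathbb P(U_r\le u_r\ \forall r)-\prod_r\Phi(u_r)\Big|\le\sum_{r<s}\Big|\int_0^{\rho_{rs}}\varphi_t(u_r,u_s)\,dt\Big|.$$

**(G5) Two scalar facts [16, 17].** The expected maximum $E_b$ of $b$ independent standard normals satisfies $\sqrt{2\log b}-C\le E_b\le\sqrt{2\log b}$. The upper bound does not need independence. The function $\varphi/\Phi$ is convex and decreasing.

We also use the geometric sum bound. For a set $I$ of consecutive integers,
$$\Big|\sum_{k\in I}e^{2\pi jk\theta}\Big|\le\frac1{2\theta},\qquad 0<\theta\le\tfrac12,\quad j=\sqrt{-1}.\tag{A.1}$$

### A.2 Notations

Let $n\sim\mathcal N(0,I_d)$ and $S_r=\langle n,\mathcal T_rx\rangle$. The process $S$ is stationary with covariance $\rho$. For $g:\mathbb Z_d\to\mathbb R$, let $R_g$ be the almost surely unique maximizer of $S+g$. Put $R=R_0$ and $Y=\mathcal T_{-R}n$. Then $\mu=\mathbb EY$ and $W=\mathbb E\max S$.

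Let $z_r=x-\mathcal T_rx$. By shift invariance, $Y$ has the law of $n$ conditioned on the convex cone
$$\mathcal V=\{y:\langle y,z_r\rangle\ge0\text{ for all }r\},$$
which has Gaussian measure $1/d$.

Splitting $x$ into frequencies $|k|<K$ and $|k|\ge K$ writes $S=S^{<K}+S^{\ge K}$ as a sum of independent stationary processes. A tilde denotes an independent copy. We put
$$\psi_K(r)=\tfrac12\mathbb E\big(S_r^{\ge K}-S_0^{\ge K}\big)^2=\sum_{|k|\ge K}p_k(1-\chi_k(r)),\qquad q_k=p_k\lambda_k .$$
By Parseval's identity,
$$W=\sum_kq_k,\qquad\mathbb ES^{<K}_{R+u}=\sum_{|k|<K}q_k\chi_k(u).\tag{A.2}$$

### A.3 The location of the maximum

The same weights determine the gain and bound the response of the maximizer to a drift.

**Lemma A.1.** There are weights $w_u=w_{-u}\ge0$, $u\ne0$, such that $\mu=\sum_uw_uz_u$ and, for every $g$ and $r$,
$$\mathbb P(R_g=r)\le\frac1de^{\mathcal Lg(r)},\qquad\mathcal Lg(r):=\sum_uw_u\big(g(r)-g(r+u)\big).\tag{A.3}$$
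For $k\neq0$,
$$\lambda_k=\sum_uw_u(1-\chi_k(u))>0,\qquad\mathcal L\chi_k=\lambda_k\chi_k.\tag{A.4}$$

*Proof.* Let $\Pi(t)=d\,\mathbb P(\langle n,z_u\rangle\ge t_u\ \forall u\ne0)$. This function is continuous, it is log-concave by (G2), and $\Pi(0)=1$.

The shifts of $x$ are distinct points of a sphere, so no three are collinear. Hence the $z_u$ are pairwise non-parallel. Given $\langle n,z_u\rangle=y$, each of the other variables $\langle n,z_s\rangle$ has positive variance. The conditional probability that they are all nonnegative is therefore continuous in $y$. It follows that $w_u:=-\partial_u\Pi(0)$ exists and is nonnegative. The law of $S$ is invariant under reflection, so $w_u=w_{-u}$.

A concave function that is finite near a point and has all partial derivatives there is differentiable there. Applied to $\log\Pi$, this gives
$$\Pi(t)\le\exp\Big(-\sum_uw_ut_u\Big)\qquad\text{for all }t.$$
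By stationarity, $d\,\mathbb P(R_g=r)=\Pi(t)$ with $t_u=g(r+u)-g(r)$. This proves (A.3).

Next, $d\,\mathbb P(n+v\in\mathcal V)=\Pi\big((-\langle v,z_u\rangle)_u\big)$. The gradient at $v=0$ is $\mu$ on the left and $\sum_uw_uz_u$ on the right. The identities in (A.4) now follow from the symmetry of $w$.

If $\lambda_k=0$, then (A.3) forces $R_{\beta\chi_k}$ to be uniform for every $\beta$. This fails for large $\beta$, because $\chi_k$ is not constant. ∎

Define
$$\Psi_k(\beta)=\mathbb E\max(S+\beta\chi_k)-W,\qquad\nu_k=\frac1d\sum_r\chi_k(r)^2 .$$
Thus $\nu_k=1/2$ for $0<|k|<d/2$, and $\nu_{d/2}=1$ when $d$ is even.

**Lemma A.2.** If $k\ne0$ and $0\le\beta\le1/\lambda_k$, then
$$\big|\Psi_k(\beta)-\tfrac12\nu_k\lambda_k\beta^2\big|\le\lambda_k^2\beta^3 .$$

*Proof.* By Lemma A.1 and the bound $e^y\le1+y+y^2$ for $|y|\le1$, the function
$$r\mapsto d\,\mathbb P(R_{\beta\chi_k}=r)-1-\beta\lambda_k\chi_k(r)$$
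is at most $\beta^2\lambda_k^2$. Its average is zero, so its average absolute value is at most $2\beta^2\lambda_k^2$. Since $\Psi_k'(\beta)=\mathbb E\chi_k(R_{\beta\chi_k})$, we get $|\Psi_k'(\beta)-\nu_k\lambda_k\beta|\le2\beta^2\lambda_k^2$. Integration finishes the proof. ∎

## B. Proof of Theorem 4.1

By (G5), $\|\mu\|^2=\mathbb E\langle n,\mathcal T_R\mu\rangle\le a\|\mu\|$, so $\|\mu\|\le a$. Shifts preserve Fourier magnitudes, so the DFT $\mathsf Y$ of $Y$ has $\mathbb E|\mathsf Y[k]|^2=1$. The variance of $\mathsf Y[k]$ is therefore $1-m_k^2$. This proves part 1 and shows that $m_k\le1$.

**A Gaussian coupling.** By (G3), write $Y=\Xi(G)$, where $G$ is standard Gaussian and the Jacobian $H$ of $\Xi$ is symmetric with $0\preceq H\preceq I$. For $v\in\mathbb R^d$, the Gaussian Poincaré inequality and integration by parts give
$$\operatorname{Var}\langle Y,v\rangle\le\mathbb E\|Hv\|^2\le\mathbb E\langle v,Hv\rangle=\mathbb E\big[\langle Y,v\rangle\langle G,v\rangle\big]\le\|v\|^2.\tag{B.1}$$
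Expanding the square then yields
$$\mathbb E\langle Y-\mu-G,v\rangle^2\le\|v\|^2-\operatorname{Var}\langle Y,v\rangle .$$
Apply this to the real and imaginary parts of each Fourier coefficient, and average $M$ independent copies. We obtain
$$\hat x=\mu+M^{-1/2}(G+e),\qquad\mathbb E|\mathsf e[k]|^2\le m_k^2,\qquad\mathbb E\|e\|^2\le a^2,\tag{B.2}$$
where $G$ is again standard Gaussian and $\mathsf e$ is the DFT of $e$.

**The phases.** Let $s=\sqrt Mm_k$. After a rotation making $\mathsf X[k]$ positive, (B.2) reads $\sqrt M\hat{\mathsf X}[k]=s+Z$, where $\mathbb E|Z-\zeta|^2\le m_k^2$ and $\zeta\sim\mathcal{CN}(0,1)$.

The angle between complex numbers $z$ and $z+z'$ is at most $\pi\min(1,|z'|/|z|)$. Dominated convergence therefore gives $s^2\mathcal G(s)\to1/2$. Consequently,
$$(1+s)^2\mathcal G(s)\text{ extends to a positive continuous function on }[0,\infty].\tag{B.3}$$

For $0<\delta\le1/4$, bounding the Gaussian density on a disc gives
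$$\mathbb P\big(|s+\zeta|\le\delta(1+s)\big)\le\delta^2(1+s)^2e^{-(3s-1)_+^2/16}\le\frac{C\delta^2}{(1+s)^2}.$$
Splitting according to this event, we get
$$(1+s)^2\,\mathbb E\big(|\arg(s+Z)|-|\arg(s+\zeta)|\big)^2\le C\big(\delta^2+m_k^2/\delta^2\big).$$
Take $\delta=\sqrt{m_k}/4$. The triangle inequality in $L^2$ and (B.3) give the first claim of part 2.

As $M\to\infty$, $Z$ converges in law with constant second moment, so $|Z|^2$ is uniformly integrable. Moreover, $s\Delta\phi_k\le\pi|Z|$, and $s\Delta\phi_k-|\operatorname{Im}Z|\to0$ in probability. Thus $C_k=\operatorname{Var}(\operatorname{Im}Z)/m_k^2$. By (B.1), the variances of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ are each at most $1/2$. Their sum is $1-m_k^2$, which gives the bounds on $C_k$.

**The correlation.** Let $\varrho^2=\|\mu\|^2+d/M$. The variable $\|\mu+M^{-1/2}G\|$ has second moment $\varrho^2$ and variance at most $1/M$. Its $L^2$ distance from $\varrho$ is therefore at most $\sqrt{2/M}$. By (B.2), $\mathbb E\big|\|\hat x\|-\varrho\big|\le(\sqrt2+a)/\sqrt M$. By (B.1), $\mathbb E|\langle\hat x,x\rangle-W|\le1/\sqrt M$. Part 3 follows from $\varrho\sqrt M\ge\sqrt d$ and
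$$\varrho\,|\mathrm{CC}-W/\varrho|\le\big|\|\hat x\|-\varrho\big|+|\langle\hat x,x\rangle-W|.\qquad∎$$

## C. Proof of Theorem 4.3

Fix any sequence of nonzero frequencies $k=k_d$, and fix $b\in[0,1]$. Put
$$\Gamma=\log\Big(\frac1d\sum_re^{b\chi_k(r)}\Big).$$
Then $0\le\Gamma\le b^2/2$ and $\Gamma=\frac12\nu_kb^2+O(b^3)$. We first show that
$$a\Psi_k(b/a)=\Gamma+o(1).\tag{C.1}$$

**Comparison with independent variables.** Define $u^*$ by $d(1-\Phi(u^*))=1$. For a bounded sequence $y=y_d$, set
$$u_r=u^*+\frac{y-b\chi_k(r)}a,\qquad u=\min_ru_r .$$
The usual normal tail estimates give
$$u\sim a,\qquad e^{-u^2}\le Ca^2d^{-2},\qquad\prod_r\Phi(u_r)=\exp(-e^{\Gamma-y})+o(1).$$
In this step, constants may depend on the bound on $y$. We have
$$d^2\varphi_t(u_r,u_s)\le I(t):=d^2(1-t^2)^{-1/2}e^{-u^2/(1+t)}.$$
Let $\Theta(t)=d^{2t/(1+t)}$. We claim that, for large $d$,
$$\Big|\int_0^{\rho}I(t)\,dt\Big|\le C|\Theta(\rho)-1|\qquad\text{for all }\rho\in(-1,1).\tag{C.2}$$

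For $t\le0$, use $(1-t^2)^{-1/2}\le e^{|t|/(2(1+t))}$ to get $I(t)\le Ca^2e^{-a^2|t|/2}$. For $\rho\le0$, the left side of (C.2) is then at most $C(1-e^{-a^2|\rho|/2})\le C(1-\Theta(\rho))$.

For $t\ge0$, use $a^{2/(1+t)}\le a^{2-t}\le a(1+a\sqrt{1-t})$ to get
$$I(t)\le C\,\Theta(t)\big(a^2+a(1-t)^{-1/2}\big).$$
Since $\Theta'\ge a^2\Theta/4$, the first term integrates to at most $C(\Theta(\rho)-1)$. If $\rho\le1/2$, the second term is bounded by a multiple of the first. If $\rho>1/2$, its integral is at most
$$C\,\Theta(\rho)\int_0^\infty az^{-1/2}e^{-a^2z/4}\,dz\le C\,\Theta(\rho)\le C(\Theta(\rho)-1).$$
This proves (C.2).

The error in (G4) is therefore at most $C\eta_d\to0$. Hence both
$$a\big(\max(S+b\chi_k/a)-u^*\big)-\Gamma\qquad\text{and}\qquad a(\max S-u^*)$$
converge to the standard Gumbel law. They differ by at most $2$. Clip both variables to $[-T,T]$. This changes their expected difference by at most twice the probability that one of them is clipped, and the clipped variables have the same limiting mean. Letting $d\to\infty$ and then $T\to\infty$ proves (C.1).

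**The gain.** Suppose that $\lambda_k\ge8a$ for infinitely many $d$. Lemma A.2 gives $\Psi_k(\beta)/\beta\ge1/64$ at $\beta=1/(8\lambda_k)\le1/(64a)$. By convexity of $\Psi_k$, we get $a\Psi_k(b/a)\ge b^2$ at $b=1/64$. This contradicts (C.1).

So $\lambda_k<8a$ for large $d$. For fixed $0<b\le1/8$, Lemma A.2 and (C.1) now give
$$\tfrac12\nu_kb^2\,|\lambda_k/a-1|\le Cb^3+o(1).$$
Let $d\to\infty$ and then $b\to0$. As the sequence $k_d$ was arbitrary, $\lambda_k/a\to1$ uniformly.

**The phases and the correlation.** We have $\sum_r\rho(r)=dp_0=0$, and $\Theta(t)-1\ge t\log d$ for $t\in[0,1]$. Therefore
$$p_k\le\frac1d\sum_r|\rho(r)|=\frac2d\sum_r\rho(r)_+\le\frac2d+\frac{2\eta_d}{\log d}.$$
Thus $\max_km_k\to0$. Also $W\sim\|\mu\|\sim a$. Theorem 4.1 and (B.3) give the remaining claims. ∎

## D. Proof of Theorem 4.4

### D.1 Auxiliary results

The numbers $h_k$ are non-decreasing in $|k|$. On each maximal linear piece of $\bar F_d$, the energy equals the slope times the length. Hence
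$$\sum_{k\ne0}p_kh_k^2=2\log(N+1),\qquad\sum_{k\ne0}p_kh_k=a\int_0^1\sqrt{\bar F_d'}.\tag{D.1}$$

We have $f_1\le1/t_2$. For $K\le N$, we also have $1-P(K)\ge(N+1-K)p_N$, while concavity of the logarithm gives $t_{N+1}-t_K\le(N+1-K)/N$. So $f_N\ge Np_N$, and
$$\Omega\le\frac12\log\frac{\log_2d}{Np_N}.$$
In particular, $\Omega=o(\log d)$ if $p_N\ge d^{-1-o(1)}$.

**Lemma D.1.** Let $p_1\ge\dots\ge p_N\ge0$, not necessarily normalized. If $r\ne0$ and the positive integers $K,K'$ satisfy $K'\ge K+d/(2|r|)$, then
$$\psi_K(r)\ge\sum_{|k|\ge K'}p_k .$$
If $\sum_kp_k=1$, then $|\rho(r)-\rho(r')|\le\pi\big|\log(|r|/|r'|)\big|$ for all nonzero $r,r'$.

*Proof.* The spectrum is a nonnegative combination of the indicators of the sets $\{1\le|k|\le m\}$. It suffices to treat one such set.

The first claim is trivial if $m<K'$. Otherwise the difference between its two sides is
$$2(K'-K)-\sum_{K\le|k|\le m}\chi_k(r).$$
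The last sum runs over two sets of consecutive integers. By (A.1) it is at most $d/|r|$, so the difference is nonnegative.

For the second claim, if $m=d/2$ then $\rho$ is constant off zero. Otherwise $\rho(r)=m^{-1}\sum_{k=1}^m\cos2\pi k\theta$ with $\theta=|r|/d$. Writing $\sum_kk\sin2\pi k\theta=\sum_{l=1}^m\sum_{k=l}^m\sin2\pi k\theta$ and using (A.1), we see that the derivative in $\theta$ is at most $\pi/\theta$ in absolute value. ∎

Fix an integer $L\ge20$, and let $J$ be the largest integer with $L^J\le N$. For $0\le i\le J$, put
$$B=\log L,\qquad H_i=h_{L^i},\qquad\ell_i=\lfloor d/L^J\rfloor L^{J-i}.$$
Then $d/(2L^i)\le\ell_i\le d/L^i$. Given $0\le m\le J$ and integers $1\le b_i\le L/2$, define
$$A=\Big\{\sum_{i=m+2}^{J-2}2u_i\ell_i:\ u_i\in\{0,\dots,b_i-1\}\Big\},$$
where an empty sum is zero.

**Lemma D.2.** We have $A\subset[0,d/L^{m+1}]$ and
$$\mathbb E\max_AS^{\ge L^m}\ge\sqrt{2B}\sum_{i=m+2}^{J-2}\frac{E_{b_i}}{H_{i+2}}.$$

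*Proof.* The digits after level $i$ contribute at most $(L-2)\sum_{l>i}\ell_l\le\ell_i$. This proves the inclusion. It also shows that two points $r,r'$ whose digits first differ at level $i$ satisfy $|r-r'|\ge\ell_i$. By Lemma D.1 and concavity of $\bar F_d$,
$$\psi_{L^m}(r-r')\ge1-P(L^{i+1})\ge1-\bar F_d(t_{L^{i+1}})\ge\sum_{l=i+2}^J\frac{2B}{H_l^2}.$$

Attach an independent standard normal $\xi$ to each initial string of digits. The last display shows that the increments of $S^{\ge L^m}$ on $A$ dominate those of the tree process
$$\sum_{i=m+2}^{J-2}\frac{\sqrt{2B}}{H_{i+2}}\,\xi_{u_{m+2},\dots,u_i}.$$
Apply (G1), and bound the maximum of the tree process from below by choosing the digits greedily. ∎

### D.2 Proof of part 1

Let $Q_i=\sum_{L^i\le|k|<L^{i+1}}q_k$ for $0\le i\le J$. Take all $b_i=\lfloor L/2\rfloor$, and put $\kappa=\sqrt{2B}\,E_{\lfloor L/2\rfloor}$. By (G5),
$$2B(1-C/\sqrt B)\le\kappa\le2B .$$

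**Resampling the high frequencies.** Fix $m$ and put $K=L^m$. Let $U$ maximize $u\mapsto\tilde S^{\ge K}_{R+u}$ over $A$. By stationarity of $\tilde S$, the variable $U$ is independent of $n$. The process $S^{<K}+\tilde S^{\ge K}$ has the law of $S$. Evaluating it at $R+U$ and using (A.2) gives
$$\sum_kq_k\ge\sum_{|k|<K}q_k\,\mathbb E\chi_k(U)+\mathbb E\max_AS^{\ge K}.$$
If $|k|<L^{i+1}$ and $i<m$, then $1-\chi_k(U)\le2\pi^2L^{2(i-m)}\le L^{i-m}$. Lemma D.2 therefore yields
$$\sum_{i\ge m}Q_i+\sum_{i<m}L^{i-m}Q_i\ge\kappa\sum_{i=m+4}^J\frac1{H_i}.\tag{D.2}$$

**Combining the scales.** Define $G_{-1}=0$, $G_0=H_0$, and $G_i=\min(2G_{i-1},H_i)$ for $i\geq1$. This sequence is non-decreasing, and $G_i\le H_i$. Whenever $G_i<H_i$, it has just doubled. This happens at most $\Omega/\log2$ times.

Multiply (D.2) by $G_m-G_{m-1}$ and sum over $0\le m\le J$. Since $G_m\le2^{m-i}G_i$ for $m>i$, the coefficient of $Q_i$ is at most $G_i/(1-2/L)$. Also $G_i\le h_k$ for the frequencies in $Q_i$. Hence
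$$\sum_{k\neq0}q_kh_k\ge\Big(1-\frac2L\Big)\kappa\sum_{i=4}^J\frac{G_{i-4}}{H_i}.$$
Using $H_{i-4}/H_i\ge1-\log(H_i/H_{i-4})$, the last sum is at least $J-3-4\Omega-\Omega/\log2$. Since $\log d-2B\le BJ\le\log d$, we obtain
$$\sum_{k\neq0}q_kh_k\ge2\log d-C\Big(\frac{\log d}{\sqrt B}+B(1+\Omega)\Big).$$

Both $\sum p_k\lambda_k^2=\|\mu\|^2$ and $\sum p_kh_k^2$ are at most $2\log d$. Expanding the square gives
$$\sum_{k\neq0}p_k(\lambda_k-h_k)^2\le C\Big(\frac{\log d}{\sqrt B}+B(1+\Omega)\Big).$$
If $1+\Omega\le\log d$, choose $L$ with $B\asymp(\log d/(1+\Omega))^{2/3}$. Otherwise the trivial bound $4\log d$ suffices. ∎

### D.3 Proof of part 3

From now on, derivatives of concave functions are right derivatives.

For $\epsilon>0$ and large $d$, the concave function $\bar F(\min(t+\epsilon,1))+\epsilon$ lies above all the points $(t_K,P(K))$. Conversely, $\liminf\bar F_d$ is a concave majorant of $F$. Hence $\bar F_d\to\bar F$ on $(0,1)$, and the derivatives converge wherever $\bar F$ is differentiable.

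Since $\bar F_d'(t)\le1/t$, dominated convergence applies in (D.1). Together with part 1 and the Cauchy–Schwarz inequality, this gives
$$\frac Wa\to\int_0^1\sqrt{\bar F'},\qquad\frac{\|\mu\|}a\to1.\tag{D.3}$$
Theorem 4.1 now gives the formula for $\mathrm{CC}$.

Moreover, $\|\mu/a-x\|^2\to2-2\int_0^1\sqrt{\bar F'}$. As $\int_0^1\bar F'\le1$, this limit vanishes exactly when $\bar F'\equiv1$. That is equivalent to $F(t)\le t$ for all $t$. ∎

### D.4 Proof of part 2

Define
$$\Lambda=\sum_uw_u,\qquad\bar w(s)=\sum_{|u|\ge d^{1-s}}w_u .$$
By (A.4), $a\ge W\ge p_N\sum_k\lambda_k=p_Nd\Lambda$. Thus $\Lambda\le d^{o(1)}$. We first determine $\bar w$, and then pass to individual frequencies.

**Step 1. If $0<s_1<s<1$, then $\liminf\bar w(s)/a\ge\bar F'(s_1)^{-1/2}$.** The right side may be infinite.

Fix $s_2\in(s_1,s)$ and $\epsilon\in(0,1)$. Apply Lemma D.2 with $m=0$ and $L=\lceil\log d\rceil$. Take $b_i=\lfloor L^{1-\epsilon}\rfloor$ if $d^{s_1}\le L^i\le d^{s_2}$, and $b_i=\lfloor L/2\rfloor$ otherwise. Since
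$$\frac{2B}{H_i}=a\,\frac B{\log d}\sqrt{\bar F_d'(iB/\log d)},$$
the bound in the lemma is a Riemann sum. By (G5) and Fatou's lemma,
$$\liminf\frac1a\,\mathbb E\max_AS\ge\int_0^1\sqrt{\bar F'}-(1-\sqrt{1-\epsilon})\int_{s_1}^{s_2}\sqrt{\bar F'} .$$
Put $D=1+W-\mathbb E\max_AS$, so that $1\le D\le1+a$. By (D.3),
$$D\le a(1-\sqrt{1-\epsilon})(s_2-s_1)\sqrt{\bar F'(s_1)}+o(a).\tag{D.4}$$

Consider the drift
$$g(r)=D\big(1-d^{s_2-1}\operatorname{dist}(r,A)\big)_+,$$
and let $A^+$ be its support. Fixing the digits with $L^i\le d^{s_2}$ covers $A$ by at most $d^{s_2-\epsilon(s_2-s_1)+o(1)}$ intervals of length at most $Ld^{1-s_2}$. Thus
$$|A^+|\le d^{1-\epsilon(s_2-s_1)+o(1)} .$$

The drift attracts the maximizer to this small set, because
$$W+1=\mathbb E\max_AS+D\le\mathbb E\max(S+g)\le W+D\,\mathbb P(R_g\in A^+).$$
On the other hand, for every $r$,
$$\mathcal Lg(r)\le D\sum_uw_u\min(1,|u|d^{s_2-1})\le D\big(\bar w(s)+\Lambda d^{s_2-s}\big).$$
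So (A.3) gives
$$1/D\le\mathbb P(R_g\in A^+)\le d^{-\epsilon(s_2-s_1)+o(1)}e^{D(\bar w(s)+o(1))}.$$
Take logarithms, and use (D.4) and $\log d=a^2/2$. We get
$$\liminf\frac{\bar w(s)}a\ge\frac{\epsilon}{2(1-\sqrt{1-\epsilon})}\,\bar F'(s_1)^{-1/2}.$$
Letting $\epsilon\to0$ proves the claim.

**Step 2. If $0<s<s_3<1$ and $\bar F'(s_3)>0$, then $\limsup\bar w(s)/a\le\bar F'(s_3)^{-1/2}$.**

Choose a continuity point $s'\in(s,s_3)$ of $F$, and put $K=\lceil d^{s'}\rceil$. Then $P(2K)-P(K)\to0$.

Let $K^*$ be the first integer above $d^{s_3}$ with $\bar F_d(t_{K^*})=P(K^*)$. For $0<|k|<K^*$ we have $f_k\ge\bar F_d'(s_3)\ge\bar F'(s_3)-o(1)$. In particular,
$$P^*:=P(K^*)-P(2K)\ge\bar F_d(t_{K^*})-\bar F_d(t_{2K})$$
is bounded away from zero.

Apply Lemma D.1 to the spectrum truncated to $|k|<K^*$. For $|u|\ge d^{1-s}$, it gives
$$\sum_{K\le|k|<K^*}p_k(1-\chi_k(u))\ge P^*.$$
Sum against $w_u$, and then use (A.4) and part 1. The result is
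$$P^*\bar w(s)\le\sum_{K\le|k|<K^*}p_k\lambda_k\le\sum_{K\le|k|<K^*}p_kh_k+o(a)\le\frac{aP^*}{\sqrt{\bar F'(s_3)}}+o(a).$$
Dividing by $aP^*$ proves the claim.

**Step 3. Nearby frequencies have nearly equal gains.** Let $k=d^{t+o(1)}$, and fix $0<\epsilon<\min(t,1-t)/3$. We show that
$$\lambda_l=\lambda_k+o(1)\qquad\text{uniformly for }k\le l\le k(1+d^{-\epsilon}).\tag{D.5}$$

Put $\delta=d^{-\epsilon/2}$, $\gamma=l/k-1\le\delta^2$, and $\iota(r)=r+\lfloor\gamma r\rfloor$. Let
$$\mathcal U=\big\{r\in\mathbb Z:\ 0\le r<(1-\delta)d,\ \ \lfloor\gamma r\rfloor=\lfloor\gamma(r+1/\delta)\rfloor\big\}.$$
There are $O(\delta^2d)$ jumps of $\lfloor\gamma\,\cdot\rfloor$ in the relevant range, and each excludes $O(1/\delta)$ integers. The map $\iota$ is injective from $\mathcal U$ into $[0,d)$. Hence $\mathcal U$ and $\iota(\mathcal U)$ each miss $O(\delta d)$ points of $\mathbb Z_d$.

Let $r<r'$ belong to $\mathcal U$. If $r'-r\le1/\delta$, then $\iota$ preserves their difference. Otherwise it changes the difference by at most
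$$\gamma(r'-r)+1\le2\delta\min\big(r'-r,\ d-(r'-r)\big).$$
By Lemma D.1, the covariances of $(S_r)_{r\in\mathcal U}$ and $(S_{\iota(r)})_{r\in\mathcal U}$ differ by $O(\delta)$. Also $\chi_k(\iota(r))=\chi_l(r)+O(k/d)$, and $k/d\le\delta$ for large $d$. With $\beta=\delta^{1/6}$, (G1) gives
$$\Big|\mathbb E\max_{\mathcal U}(S+\beta\chi_l)-\mathbb E\max_{\iota(\mathcal U)}(S+\beta\chi_k)\Big|\le Ca\sqrt\delta .$$

Since $\beta\Lambda\to0$, (A.3) shows that $\mathbb P(R_g=r)\le2/d$ whenever $|g|\le\beta$ and $d$ is large. Each of the two unrestricted maximizers therefore lies in the omitted set with probability $O(\delta)$. By the Cauchy–Schwarz inequality and $\mathbb E\max_rS_r^2\le Ca^2$, restoring the omitted points changes each expectation by at most $Ca\sqrt\delta$.

Thus $|\Psi_k(\beta)-\Psi_l(\beta)|\le Ca\sqrt\delta$. All gains are at most $2\Lambda$, so Lemma A.2 yields
$$|\lambda_k-\lambda_l|\le C\big(a\sqrt\delta/\beta^2+\beta\Lambda^2\big)=C\delta^{1/6}(a+\Lambda^2)\to0 .$$

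**Step 4. Conclusion.** Average (A.4) over the integers $l$ in (D.5). Let $\bar\chi(u)$ be the average of $\chi_l(u)$.

If $|u|\ge d^{1-t+2\epsilon}$, then $|\bar\chi(u)|\le d^{-\epsilon+o(1)}$ by (A.1). If $|u|<d^{1-t-\epsilon}$, then $1-\bar\chi(u)\le d^{-2\epsilon+o(1)}$. For all $u$, we have $0\le1-\bar\chi(u)\le2$. Since $\Lambda\le d^{o(1)}$,
$$\bar w(t-2\epsilon)-o(1)\le\lambda_k\le2\bar w(t+\epsilon)-\bar w(t-2\epsilon)+o(1).$$

The function $\bar F'$ is continuous at $t$. Applying Steps 1 and 2 and letting $\epsilon\to0$ gives $\lambda_k/a\to\bar F'(t)^{-1/2}$. When $\bar F'(t)=0$, only the lower bound is needed.

Finally, monotonicity gives $p_k\le1/k$, so $m_k^2\le4\Lambda^2/k\to0$. By Theorem 4.1, $C_k\sim1/(2p_k\lambda_k^2)$. This proves (4.1). ∎

## E. Proof of Theorem 5.1

Decreasing $\alpha_1$ weakens the hypothesis, so we may assume that $\alpha_1\le2$. Put
$$\gamma=\frac{\alpha_1-1}2\in(0,\tfrac12],\qquad\gamma'=\frac{\alpha_2-1}2<2,\qquad\tau_k=\sqrt{kp_k}.$$
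Then
$$c(k/l)^{\gamma'}\le\tau_l/\tau_k\le C(k/l)^\gamma\qquad\text{for }1\le k\le l\le N.\tag{E.1}$$
We must prove that $\lambda_k\asymp1/\tau_k$.

### E.1 Upper bound

The function $V_K(s)=\mathbb E\max(S^{<K}+sS^{\ge K})$ is convex, and
$$\mathbb E\max(S+t\tilde S^{\ge K})=V_K(\sqrt{1+t^2}).$$
Put $\Gamma_K=V_K(\sqrt2)-W$. Evaluation at $R$ gives the first of the following inequalities, and convexity gives the second:
$$(\sqrt2-1)\sum_{|k|\ge K}q_k\le\Gamma_K,\qquad V_K(\sqrt{1+t^2})-W\le2t^2\Gamma_K\quad(0\le t\le1).\tag{E.2}$$

Summing the bound $1-\chi_l(r)\le C\min(1,l|r|/d)^2$ with (E.1) gives
$$\psi_K(r)\le C\tau_K^2\min(1,K|r|/d)^{2\gamma}.\tag{E.3}$$
If $3K\le N$ and $|r|\ge d/(2K)$, then (A.1) gives
$$\psi_K(r)\ge cp_K\sum_{l=K}^{3K-1}(1-\chi_l(r))\ge c\tau_K^2.\tag{E.4}$$

With new independent standard normals $\xi_i,\xi_i'$, define
$$Z(\theta)=\sum_{i\ge0}2^{-i\gamma}\big(\xi_i\cos(2\pi2^i\theta)+\xi_i'\sin(2\pi2^i\theta)\big).$$
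Then $\mathbb E\sup|Z|\le C$. For $0<|\theta|\le1/2$, the term with $2^i|\theta|\in(1/4,1/2]$ shows that $\frac12\mathbb E(Z(\theta)-Z(0))^2\ge|\theta|^{2\gamma}$. By (E.3) and (G1), we get $\Gamma_1\le W\le C\tau_1$.

Let $L\ge3$ be an integer, let $LK\le N$, and put $t=C\tau_{LK}/\tau_K$. The increments of $\tilde S^{\ge LK}$ are dominated by those of
$$r\mapsto t\tilde S_r^{\ge K}+CL^\gamma\tau_{LK}Z(Kr/d).$$
Indeed, by (E.3) and (E.4), the first summand handles $|r|\ge d/(2K)$ and the second handles the remaining lags. The constants do not depend on $L$, and $t\le CL^{-\gamma}\le1$ for large $L$.

Add $S$ to both processes. Then (G1) and (E.2) give $\Gamma_{LK}\le2t^2\Gamma_K+CL^\gamma\tau_{LK}$. Therefore
$$\frac{\Gamma_{LK}}{\tau_{LK}}\le CL^{-\gamma}\frac{\Gamma_K}{\tau_K}+CL^\gamma .$$
Fix $L$ so large that $CL^{-\gamma}\le1/2$. By induction, $\Gamma_{L^i}\le C\tau_{L^i}$ whenever $L^i\le N$. With (E.1) and (E.2), this yields
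$$\sum_{|l|\ge K}q_l\le C\tau_K\qquad\text{for all }1\le K\le N .$$

On a block $K\le l<2K$ we have $p_l\ge cp_K$. The gains in that block thus sum to at most $CK/\tau_K$. Summing over dyadic $K\le k$ gives $\sum_{l=1}^k\lambda_l\le Ck/\tau_k$.

By (A.4), $\lambda_k\le2\lambda_l+2\lambda_{k-l}$. Averaging over $1\le l\le k$ proves that
$$\lambda_k\le C/\tau_k.\tag{E.5}$$

### E.2 Lower bound

**A bump function.** On the interval $[d/(4k),3d/(4k)]$ we have $\chi_k\le0$. This interval contains at least $n_0=\lfloor d/(2k)\rfloor\ge1$ consecutive integers. Let $m=\lceil n_0/3\rceil$, so that $m\asymp d/k$ and $m\le d/(2k)$.

Let $g$ be the threefold convolution of the indicator of $m$ consecutive integers. Its support has $3m-2\le n_0$ points. Translate it into the interval above, and normalize it to have maximum $g(r_0)=1$. Then $g(0)=0$. The coefficients $\hat g(l)=d^{-1}\sum_rg(r)e^{-2\pi jlr/d}$ satisfy
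$$|\hat g(l)|\asymp\frac1{dm^2}\left|\frac{\sin(\pi lm/d)}{\sin(\pi l/d)}\right|^3\qquad(l\neq0).$$
Thus $|\hat g(l)|\le Ck^{-1}\min(1,k/|l|)^3$, and $|\hat g(l)|\ge c/k$ for $|l|\le k$.

Choose $v\in\mathbb R^d$ with mean zero such that $\langle v,\mathcal T_rx\rangle=g(r)-\hat g(0)$. Then $\langle v,z_r\rangle=-g(r)$. Since $\alpha_2<5$,
$$\|v\|^2=\sum_{l\ne0}\frac{|\hat g(l)|^2}{p_l}\asymp\frac1{\tau_k^2}.\tag{E.6}$$
By (E.5) and (E.1), using $0<\gamma\le\gamma'<2$,
$$\langle\mu,z_{r_0}\rangle=\sum_lq_l(1-\chi_l(r_0))\le C\sum_{l=1}^N\frac{\tau_l}l\min(1,l/k)^2\le C\tau_k.\tag{E.7}$$

**Conditioning.** Write $Y=Y^\perp+\xi v/\|v\|$ with $Y^\perp\perp v$. The constraints defining $\mathcal V$ become
$$\xi g(r)\le\|v\|\langle Y^\perp,z_r\rangle\qquad\text{for all }r.$$
Since $g\ge0$, the conditional law of $\xi$ given $Y^\perp$ is standard normal restricted to a half-line $(-\infty,T]$. Hence $\mathbb E\xi=-\mathbb E(\varphi/\Phi)(T)\le0$. The constraint at $r_0$ gives
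$$T\le\|v\|\langle Y^\perp,z_{r_0}\rangle=\|v\|\langle Y,z_{r_0}\rangle+\xi .$$
By (G5), Jensen's inequality, (E.6) and (E.7),
$$-\mathbb E\xi\ge\frac\varphi\Phi\big(\|v\|\langle\mu,z_{r_0}\rangle\big)\ge c .$$

Finally, $1-\chi_k\ge g$. Lemma A.1 and (E.6) give
$$\lambda_k\ge\sum_rw_rg(r)=-\langle\mu,v\rangle=-\|v\|\,\mathbb E\xi\ge c/\tau_k .$$
Together with (E.5), this shows that $m_k^2=p_k\lambda_k^2\asymp1/k$. ∎
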